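\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\sa}{\sigma_1^2}
\newcommand{\sw}{\sigma_2^2}
\newcommand{\se}{\sigma_*^2}
\newcommand{\sfb}{\sigma_{\mathsf{fb}}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{Exact Boundary Points for Gaussian Broadcast Channels with Active Noisy Feedback from One Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passive noisy feedback can be useless on a Gaussian broadcast channel, while coded (active) feedback from the weaker receiver is known to help however poor the link is. We determine the exact value of active feedback in two regimes. The receivers have independent noises of variances $\sa,\sw$, and receiver~2 alone codes over a memoryless feedback link of capacity $C$. Put $1/\se=1/\sa+(1-2^{-2C})/\sw$. We show that the rates $(R_1,R_2)$ require power at least $2^{2R_2}(\sw+\se(2^{2R_1}-1))-\sw$. This is proved for every $C$ when $\sw>10\sa$ and $R_1$ is not too small, and for arbitrary variances and $R_1>0$ when $C$ exceeds an explicit threshold depending on them. If in addition receiver~2 is the weaker one and $R_2$ is large enough, a lattice scheme attains this power, giving exact arcs of the boundary of the capacity region at finite SNR. The sum capacity at power $P\to\infty$ is $\frac12\log(P/\se)+O(P^{-1/2})$ if $\sw>10\sa$, and also for arbitrary variances if $C$ exceeds an explicit threshold.
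\end{abstract}

\section{Introduction}

Feedback leaves the capacity region of a physically degraded Gaussian broadcast channel (GBC) unchanged~\cite{Gamal81}, but enlarges it when the receiver noises are independent~\cite{OL84}. For perfect feedback, the high-SNR sum capacity~\cite{GLSW14} and the best region achieved by linear schemes~\cite{ASW14} are known. Achievable regions for noisy feedback were given in~\cite{SW13,VP13}.

Pillai and Prabhakaran~\cite{PP15} found that \emph{passive} feedback from the stronger receiver is useless once the feedback noise exceeds a threshold. Ravi, Pillai, Prabhakaran and Wigger~\cite{RPPW21} then located the exact threshold for independent noises, and left open what the capacity is when feedback does help. The closing remarks of~\cite{PP15} turn to \emph{active} feedback, in which the receiver codes over the noisy link. Here Wu and Wigger~\cite{WW16} showed that a link of any positive capacity from the weaker receiver enlarges the region. The outer bound available for this model has been that of Ozarow and Leung~\cite{OL84}, which treats the feedback as perfect. We know of no earlier converse for it that depends on the link capacity.

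This paper proves such a converse, together with a matching scheme, for independent noises and feedback from receiver~2 alone. The converse needs one of two conditions: either receiver~2 is more than 10~dB weaker and $R_1$ is not too small, or the link capacity is above an explicit threshold. Under either condition we obtain the exact boundary at finite SNR, provided that receiver~2 is the weaker one and $R_2$ is large enough. We also obtain the high-SNR sum capacity. With a fast enough link, the latter result covers equal variances, as well as feedback from the stronger receiver as in~\cite{PP15}. We do not determine the whole region.

As in~\cite{PP15}, the converse replaces a noise that the sender does not see by another with the same law. With active feedback, the part of receiver~2's noise that is hidden from the sender need not be Gaussian or memoryless, and we know only a bound on its entropy. We therefore couple the two noises by a transport map, as Bai, Wu and \"Ozg\"ur~\cite{BWO20} did for the relay channel. We apply the map to an auxiliary receiver, in the sense of~\cite{GN22,EGN22}, which sees only part of receiver~2's noise. Unlike in the relay problem, the input here depends causally on the link outputs. Moreover, the trade-off between the users limits a conditional entropy rather than a power. We handle both points with a triangular transport map and a causal nonlinear predictor.

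Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the capacity results. They follow from the outer bound of Section~\ref{sec:outer} and the scheme of Section~\ref{sec:inner}. Section~\ref{sec:conc} lists what remains open, and the appendix constructs the coupling.

\section{System Model}\label{sec:model}

At time $i$, receiver $k\in\{1,2\}$ observes
\[ Y_{ki}=X_i+Z_{ki}, \]
where the $Z_{ki}\sim\mathcal N(0,\sigma_k^2)$ are all independent. No order between $\sa>0$ and $\sw>0$ is assumed unless stated. We write $U^i=(U_1,\dots,U_i)$.

After time $i$, receiver~2 sends a symbol $S_i=s_i(Y_2^i)$ over a memoryless link $p(m|s)$, whose noise is independent of everything else. The link may be discrete, or Gaussian with a power constraint, and has capacity $C\in(0,\infty)$. The sender sees the link output $M_i$ and transmits
\[ X_i=g_i(W,M^{i-1}),\qquad \sum_{i=1}^n\E X_i^2\le nP. \]
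Here $W=(W_1,W_2)$ consists of independent uniform messages of rates $R_1,R_2$, and receiver $k$ must recover $W_k$ from $Y_k^n$. The maps $s_i$ are part of the code. A noiseless link gives rate-limited feedback.

\begin{defn}
The region $\cC(P)$ is the closure of the set of pairs $(R_1,R_2)$ for which codes with vanishing average error probability exist. The sum capacity $C_\Sigma(P)$ is the largest value of $R_1+R_2$ on $\cC(P)$.
\end{defn}

The link will enter our results through
\begin{equation}\label{eq:eff}
\sfb=\frac{\sw}{2^{2C}-1},\qquad \frac1{\se}=\frac1{\sa}+\frac1{\sw+\sfb}.
\end{equation}
For a Gaussian link, $\sfb$ is the noise variance with which the sender would see $Z_2$ if receiver~2 could send $Z_2$ itself, uncoded and at full power. For $z>0$, we also put
\[ b=b(z)=1+\frac1{\sfb}\Big(\sw+\frac{z\sa}{z+\sa}\Big). \]

\section{Capacity Results}\label{sec:main}

Call $z>0$ \emph{admissible} if at least one of the following holds:
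\begin{align}
\frac1{\sa}&\ge\frac{10}{\sw}+\frac3z, \tag{I}\label{eq:I}\\
2^{2C}&\ge 2^{24}\,\frac{\sa}{\sw}\Big(1+\frac{\sa}{\sw}+\frac{\sa}{z}\Big)^6. \tag{II}\label{eq:II}
\end{align}
Both conditions persist when $z$ increases. The constants have not been optimized.

\begin{theorem}\label{thm:main}
Let $\sa<\sw$ and $R_1,R_2>0$. Put $z=\se(2^{2R_1}-1)$ and $q=2^{2R_2}$. Suppose that $z$ is admissible and that
\begin{equation}\label{eq:room}
(q-1)\,\frac{\sw-\sa}{z+\sa}>\min\{b,\,(b-1)q\}.
\end{equation}
Then $(R_1,R_2)\in\cC(P)$ if and only if
\begin{equation}\label{eq:power}
P\ge q(z+\sw)-\sw .
\end{equation}
\end{theorem}

Thus, on this part of the boundary,
\[ R_1=\frac12\log\Big(1+\frac z{\se}\Big),\qquad R_2=\frac12\log\frac{P+\sw}{z+\sw}. \]
Since $\se<\sa$, these points lie strictly outside the no-feedback region. The same curve appears in~\cite[Theorem~5]{RPPW21} for a different model, in which receiver~1 overhears a passive feedback link of noise variance $\sfb$.

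Condition~\eqref{eq:room} holds for all sufficiently large $R_2$. For a concrete range, let $\sw\ge20\sa$ and $2^{2C}\le\sw/(2\sa)$. Then Theorem~\ref{thm:main} applies to \emph{every} pair with $R_2\ge R_1\ge3/2$ bits. Indeed, $z\ge7\se>6\sa$ gives~\eqref{eq:I}. Also $q-1\ge z/\sa$, so the left side of~\eqref{eq:room} exceeds $0.8\,\sw/\sa$, whereas $b<0.6\,\sw/\sa$. In particular, the equal-rate capacity of these channels is determined whenever it is at least $3/2$ bits.

\begin{theorem}\label{thm:sum}
Let $t=\sa/\sw$. If $t<1/10$, or if $2^{2C}>2^{24}\,t(1+t)^6$, then as $P\to\infty$,
\[ C_\Sigma(P)=\frac12\log\Big(\frac P{\sa}+(1-2^{-2C})\frac P{\sw}\Big)+O(P^{-1/2}). \]
\end{theorem}

With perfect feedback from both receivers, the factor $1-2^{-2C}$ is absent from the asymptote~\cite{GLSW14}. Theorem~\ref{thm:sum} therefore gives the exact price of having one finite link. Some restriction on the parameters is necessary: if $2^{2C}<t$, the formula falls below the single-user capacity of receiver~2.

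Both results rest on the following two bounds, which allow either order of the variances.

\begin{theorem}[Outer bound]\label{thm:outer}
Let $z$ be admissible. If $(R_1,R_2)\in\cC(P)$ and $R_2\ge\frac12\log\frac{P+\sw}{z+\sw}$, then
\[ R_1+R_2\le\frac12\log\Big(1+\frac z{\se}\Big)+\frac12\log\frac{P+\sw}{z+\sw}. \]
\end{theorem}

\begin{theorem}[Inner bound]\label{thm:inner}
Let $0<z<P$ and $q>1$ satisfy
\begin{equation}\label{eq:inner}
q\le\frac{P+\sw}{z+\sw},\qquad \min\{q+b,\,qb\}<\frac{P+\sa}{z+\sa}.
\end{equation}
Then $\big(\frac12\log(1+z/\se),\frac12\log q\big)\in\cC(P)$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sum}]
If~\eqref{eq:power} fails, then $R_2>\frac12\log\frac{P+\sw}{z+\sw}$, and Theorem~\ref{thm:outer} excludes the pair. If~\eqref{eq:power} holds with equality, then
\[ \frac{P+\sa}{z+\sa}=q+(q-1)\frac{\sw-\sa}{z+\sa}. \]
So~\eqref{eq:room} implies~\eqref{eq:inner}, and Theorem~\ref{thm:main} follows.

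In Theorem~\ref{thm:sum}, $z=P$ is admissible for large $P$, and Theorem~\ref{thm:outer} gives $C_\Sigma(P)\le\frac12\log(1+P/\se)$. For the lower bound, use Theorem~\ref{thm:inner} with
\[ z=\sqrt P,\qquad q=\min_k\frac{P+\sigma_k^2}{z+\sigma_k^2}-b-1. \]
Since $b$ is bounded in $z$, we have $q=\sqrt P-O(1)$.
\end{IEEEproof}

\section{The Outer Bound}\label{sec:outer}

In this section and the appendix we use natural logarithms and scale the channel so that $\sw=1$. Put
\[ t=\sa,\quad T=e^{2C},\quad \gamma=1-\frac1T,\quad \lambda=1+t+\frac tz. \]
Then $1/\se=1/t+\gamma$. Fix a code, and write $X,Y,Z,M$ for $X^n,Y_2^n,Z_2^n,M^n$. For random vectors in $\mathbb R^n$, let
\[ \ip UV=\frac1n\sum_i\E[U_iV_i],\qquad \nm U^2=\ip UU. \]
The link capacity is used only through
\begin{equation}\label{eq:link}
I(Z;M|W)\le\sum_i I(S_i;M_i)\le nC,
\end{equation}
which holds because $(W,Z,M^{i-1})\to S_i\to M_i$ is a Markov chain.

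\subsection{Auxiliary receivers and the coupling}

Let $B$ be a standard Brownian motion in $\mathbb R^n$ with $B_1=Z$, whose bridge $B_r-rB_1$ is independent of all variables of the code. For $0\le\theta\le T$, define $r(\theta)=\theta/(1+\gamma\theta)$ and
\[ J_\theta=X+B_{r(\theta)},\qquad V_\theta=(1+\gamma\theta)B_{r(\theta)}. \]
Then $J_0=X$, $J_T=Y$ and $V_T=TZ$. For $\alpha\le\theta$,
\begin{equation}\label{eq:cov}
\ip{V_\alpha}{V_\theta}=\alpha+\gamma\alpha\theta .
\end{equation}
So $V$ has the law of a Brownian motion with an independent Gaussian drift, and its bridges are standard Brownian bridges.

Let $\phi_r$ be the $\mathcal N(0,r)$ density, and let $r=r(\theta)$ with $0<\theta<T$. The density of $(J_\theta^i,Y^i,M^i)$ given $W$ is
\[ \prod_{j\le i}\phi_r(J_{\theta,j}-X_j)\,\phi_{1-r}(Y_j-J_{\theta,j})\,p(M_j|s_j(Y^j)). \]
Only the factors $\phi_r$ involve $W$, and they involve neither $Y$ nor $M_i$. This gives the Markov chains
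\begin{equation}\label{eq:markov}
\begin{gathered}
W\to(J_\theta^i,M^i)\to Y^i,\\
W\to(J_\theta^i,M^{i-1})\to(Y^i,M_i).
\end{gathered}
\end{equation}
The rest of the path consists of independent bridges. Hence the path of $J^i$ before $\theta$ may be added on the left of these chains, and its path after $\theta$ on the right.

Let $\cF_\theta=\sigma(W,M,V_{[0,\theta]})$. For $\theta<T$, define
\[ m_\theta=\frac{\E[V_T-V_\theta|\cF_\theta]}{T-\theta}. \]
This is a version of F\"ollmer's drift~\cite{Follmer85}. Since
\[ V_T-V_\theta=TY-(1+\gamma\theta)J_\theta-\gamma(T-\theta)X, \]
the first chain in~\eqref{eq:markov} shows that
\begin{equation}\label{eq:known}
m_\theta+\gamma X\ \text{ is a function of }(J_\theta,M).
\end{equation}
This is the reason for introducing $J_\theta$: up to a multiple of $X$, an auxiliary receiver can compute the bias that the feedback puts on the noise.

Fix one of the conditions \eqref{eq:I}, \eqref{eq:II} that holds. Put $\eta=1/(3-\gamma)$ in case~\eqref{eq:I} and $\eta=2t$ in case~\eqref{eq:II}. In both cases $t<\eta<T$. Let
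\[ s=r(\eta),\qquad \kappa=1-t/\eta,\qquad v=t\kappa . \]
The next lemma, proved in the appendix, builds a new noise for receiver~1.

\begin{lemma}\label{lem:coupling}
There are times $\eta\le\theta_0\le\tau<T$, a process $V'$, and a vector $\Xi$ determined by $(W,M,V)$, such that:
\begin{enumerate}
\item[(a)] $(W,M,V')$ has the law of $(W,M,V)$, and $V'=V$ on $[\tau,T]$.
\item[(b)] $\tilde Z=V'_t-t\,m_\tau+\Xi$ is $\mathcal N(0,tI)$ and is independent of $(W,M)$.
\item[(c)] $\E[\Xi_i|W,M,V_{\theta_0}^{i-1}]=0$ for every $i$.
\item[(d)] Given $(W,M,V,V'_\eta)$, the vector $V'_t$ is Gaussian with a constant covariance $v_0I$.
\item[(e)] In case~\eqref{eq:I}, $\eta=\theta_0=\tau$, $v_0=v$ and $\ip{V'_t}\Xi\ge\frac13\nm\Xi^2$. In case~\eqref{eq:II}, $v_0\ge t/3$ and $\ip{V'_t}\Xi\ge6\lambda^2\nm\Xi^2$.
\end{enumerate}
\end{lemma}

The vector $\Xi$ measures how far the feedback is from Gaussian quantization. It will cost a multiple of $\nm\Xi^2$ in the bound and save a multiple of $\ip{V'_t}\Xi$. Part~(e) makes the saving at least as large as the cost.

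\subsection{Proof of Theorem~\ref{thm:outer}}

\emph{Step 1: Fano's inequality.} Define $\zeta\ge0$ by
\[ h(Y|W_2)=\frac n2\log2\pi e(1+\zeta). \]
Then
\begin{equation}\label{eq:R2}
R_2\le\frac12\log\frac{1+P}{1+\zeta}+o(1).
\end{equation}
The hypothesis on $R_2$ gives $\zeta\le z+o(1)$. Replacing $z$ by $\max\{z,\zeta\}$ preserves admissibility and changes the claimed bound by $o(1)$. So we may assume that $\zeta\le z$.

Let $\tilde Y=X+\tilde Z$. By~(b), $(W,\tilde Y)$ has the law of $(W,Y_1^n)$. Put $B'=V'_\eta/(1+\gamma\eta)$ and $J'=X+B'$, and give receiver~1 the side information $\cG=(W_2,M,J',J_\tau)$. By~(a) and~\eqref{eq:markov}, $J_\tau$ is independent of $W$ given $(M,J')$. Therefore
\begin{equation}\label{eq:R1}
nR_1\le I(W_1;M,J'|W_2)+I(W_1;\tilde Y|\cG)+o(n).
\end{equation}

Let $\cP_i=(W_2,M^{i-1},J'^{\,i-1})$. By~(a) and~\eqref{eq:markov},
\begin{gather*}
I(W_1;M,J'|W_2)=\sum_ih(J'_i|\cP_i)-\frac n2\log2\pi es,\\
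h(Y_i|\cP_i)=h(Y_i|\cP_i,Y^{i-1})\le h(Y_i|W_2,Y^{i-1}).
\end{gather*}
The difference $Y_i-J'_i$ is $\mathcal N(0,1-s)$ and independent of $(\cP_i,J'_i)$. As in~\cite{Gamal81,PP15}, the conditional entropy power inequality gives
\[ 2h(Y_i|\cP_i)\ge\log\big(e^{2h(J'_i|\cP_i)}+2\pi e(1-s)\big). \]
The right side is convex in $h(J'_i|\cP_i)$. Averaging over $i$ yields
\begin{equation}\label{eq:first}
I(W_1;M,J'|W_2)\le\frac n2\log\Big(1+\frac\zeta s\Big).
\end{equation}

\emph{Step 2: a causal predictor.} The last mutual information in~\eqref{eq:R1} will be bounded through a variance, so we must turn $\zeta$ into a second moment.

Let $\rho_i=\E[Z_i|W_2,Y^i]$. This is minus the score of $Y_i$ given $(W_2,Y^{i-1})$. Stam's inequality~\cite{Stam59} says that a real variable with entropy $h$ has Fisher information at least $2\pi e\cdot e^{-2h}$. Together with Jensen's inequality, it gives
\[ \ip\rho Z=\nm\rho^2\ge\frac1{1+\zeta}. \]
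Put $f=\rho/\nm\rho^2$ and $a=f-Z$. Then $\ip aZ=0$ and $\nm a^2\le z$. Split $a=A+\psi$, where
\[ A_i=\E[a_i|W,M^{i-1},Y^{i-1}]. \]

Let $\Pi_\theta$ replace the $i$th coordinate of a vector by its conditional mean given $(W,M^{i-1},V^i_{[0,\theta]})$. These are orthogonal projections that increase with $\theta$. The $i$th coordinate of the path $V$ is independent of $(W,M^{i-1})$ and the earlier coordinates, taken together. With~\eqref{eq:markov}, this gives three facts.
\begin{itemize}
\item $\Pi_\theta f=B_{r(\theta)}+\Pi_\theta a$ is a function of $(W_2,M,J_\theta)$, and $\ip{\Pi_\theta a}{B_{r(\theta)}}=r(\theta)\ip aZ=0$.
\item $(\Pi_\theta A)_i$ is a function of $(W,M^{i-1},V_\theta^{i-1})$, and $\ip{\Pi_\theta A}{\Pi_\theta\psi}=0$.
\item $\nm{\Pi_\theta\psi}^2\le r(\theta)\nm\psi^2$.
\end{itemize}
For the last fact, note that $\psi_i$ is a centered function of $Z_i$ once $(W,M^{i-1})$ and the earlier coordinates are given. The maximal correlation of a Gaussian pair is the modulus of its correlation coefficient~\cite{Gebelein41}, which here is $\sqrt{r(\theta)}$.

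Let $a',A',\psi'$ be $\Pi_\eta a,\Pi_\eta A,\Pi_\eta\psi$ computed from $V'$ instead of $V$. Then $B'+a'$ is a function of $\cG$, $\ip{a'}{B'}=0$, and
\begin{equation}\label{eq:slack}
z-\nm{a'}^2\ge\nm{A-A'}^2+\frac{1-s}s\nm{\psi'}^2.
\end{equation}
By~(c), $\Xi$ is orthogonal to $\Pi_{\theta_0}A$. Hence
\[ \ip{a'}\Xi=\ip{\psi'}\Xi+\ip{A'-\Pi_{\theta_0}A}\Xi. \]
In case~\eqref{eq:I}, $A'=\Pi_{\theta_0}A$. In case~\eqref{eq:II}, $\eta\le\theta_0$ gives $\nm{A-\Pi_{\theta_0}A}\le\nm{A-A'}$, so $\nm{A'-\Pi_{\theta_0}A}\le2\nm{A-A'}$. By~\eqref{eq:slack} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
\ip{a'}\Xi^2\le\Gamma\,(z-\nm{a'}^2)\,\nm\Xi^2,
\end{equation}
where $\Gamma=\frac s{1-s}$ in case~\eqref{eq:I} and $\Gamma=4+\frac s{1-s}$ in case~\eqref{eq:II}.

\emph{Step 3: two entropy estimates.} Let $N'=V'_t-(t/\eta)V'_\eta$. By~(a), it is $\mathcal N(0,vI)$ and independent of $(W_1,\cG)$. By~\eqref{eq:known}, $\tilde Y$ differs from $-\kappa B'+N'+\Xi$ by a function of $\cG$. Put $c=s/(s+z)$. Adding $\kappa c(B'+a')$, we see that $\tilde Y$ also differs by a function of $\cG$ from
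\[ Q=-\kappa(1-c)B'+\kappa c\,a'+N'+\Xi. \]
Using $1/s=1/\eta+\gamma$, define
\[ \beta=\frac{\kappa sz}{t(s+z)}=\frac{1/t-1/\eta}{1/z+1/\eta+\gamma}, \]
and let $\varepsilon=2\ip{N'}\Xi+\nm\Xi^2$. We have
\begin{gather*}
\kappa^2\big((1-c)^2s+c^2z\big)=\beta v,\\
\kappa(1-c)B'=\beta(V'_t-N').
\end{gather*}
Also, \eqref{eq:cross} implies
\[ 2\kappa c\ip{a'}\Xi\le\kappa^2c^2(z-\nm{a'}^2)+\Gamma\nm\Xi^2. \]
Expanding $\nm Q^2$, we obtain $h(\tilde Y|\cG)\le\frac n2\log2\pi e\nm Q^2$, with
\begin{equation}\label{eq:upper}
\nm Q^2\le(1+\beta)v-2\beta\ip{V'_t-N'}\Xi+\varepsilon+\Gamma\nm\Xi^2.
\end{equation}

Next, $\nm{N'+\Xi}^2=v+\varepsilon$, and so
\begin{align*}
h(\tilde Y|W_1,\cG)&=h(N'+\Xi|W_1,\cG)\\
&=\frac n2\log2\pi ev+\frac{n\varepsilon}{2v}-\mathsf D.
\end{align*}
Here $\mathsf D$ is the conditional relative entropy of $N'+\Xi$ with respect to $N'$, given $(W_1,\cG)$. Conditioning further on $V$ cannot decrease it. After this conditioning, $\Xi$ is fixed and, by~(d), $N'$ is Gaussian with covariance $v_0I$. Thus $\mathsf D\le n\nm\Xi^2/(2v_0)$.

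Combining this with~\eqref{eq:upper} and $\log(1+x)\le x$ gives
\begin{multline}\label{eq:second}
\frac2nI(W_1;\tilde Y|\cG)\le\log(1+\beta)\\
+\frac{K\nm\Xi^2-2\beta\ip{V'_t}\Xi}{(1+\beta)v},
\end{multline}
where $K=\Gamma-\beta+(1+\beta)v/v_0$.

\emph{Step 4: the last term is not positive.} In case~\eqref{eq:I}, $s=1/3$ and $K=3/2$, while
\[ \beta\ge\frac{1/t-3}{3+1/z}\ge\frac{7+3/z}{3+1/z}\ge\frac73. \]
So $K/(2\beta)<1/3$.

In case~\eqref{eq:II}, $T\ge4t$ gives $\frac s{1-s}=(\frac1{2t}-\frac1T)^{-1}\le4t$. Also $v/v_0\le3/2$, and $\beta=(1+2\gamma t+2t/z)^{-1}$ lies in $[\frac1{2\lambda},1]$. So $K\le6+4t\le6\lambda$ and $K/(2\beta)\le6\lambda^2$.

In both cases, part~(e) allows us to drop the last term of~\eqref{eq:second}. Now combine \eqref{eq:R2}--\eqref{eq:first} with~\eqref{eq:second}. The ratio $(1+\zeta/s)/(1+\zeta)$ increases with $\zeta$, and
\[ (1+z/s)(1+\beta)=1+z(1/t+\gamma)=1+z/\se. \]
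It follows that
\[ R_1+R_2\le\frac12\log\frac{(1+P)(1+z/\se)}{1+z}+o(1), \]
which proves Theorem~\ref{thm:outer}.\hfill$\blacksquare$

\section{A Matching Coding Scheme}\label{sec:inner}

We start from the idea of Wu and Wigger~\cite{WW16}. Receiver~2 quantizes its output, and the sender forwards the result in a later cloud center. This costs receiver~2 nothing, because it knows what it sent. Receiver~1, however, must decode both the quantized output and $W_2$, which leads to the term $qb$ in~\eqref{eq:inner}.

To obtain $q+b$, we forward only the \emph{sum} of the quantized output and a lattice codeword for $W_2$. That codeword is known to the sender in advance, so lattice dirty-paper coding~\cite{ESZ05} removes its effect on receiver~1. This allows the sum rate to exceed the single-user capacity of receiver~1.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Fix $F>\sfb$ and $\epsilon>0$ with
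\[ \tfrac12\log(1+\sw/F)+\epsilon<C. \]
In this proof, $b$ and $\se$ are computed with $F$ in place of $\sfb$. At the end we let $F\downarrow\sfb$ and $\epsilon\downarrow0$.

By~\cite{ZF96}, in some dimension $p$ there is a lattice $\Lambda$ whose Voronoi cell has second moment $F$ per dimension, and whose cell volume $|\Lambda|$ satisfies
\[ 0\le\tfrac p2\log2\pi eF-\log|\Lambda|\le p\epsilon. \]
Let $\Lambda'$ be the multiple of $\Lambda$ with second moment $z$. We treat $p$ channel uses as one symbol. All dithers are uniform on the relevant cell, independent across symbols, and known to all terminals.

For a vector $y$ and a dither $\xi$, let $y^*$ be the point of $\Lambda-\xi$ nearest to $y$. The error $y^*-y$ is uniform on the cell and independent of $y$. We use the following consequence of the chain rule. If $L\bmod\Lambda$ is determined by the dithers, is uniform, and is independent of $O$, then
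\begin{align}
H(L|O,\text{dithers})&\le H(L|O,L\bmod\Lambda)\notag\\
&=h(L|O)-\log|\Lambda|. \label{eq:lat}
\end{align}
Below, discrete entropies are conditioned on the dithers of $\Lambda$.

\emph{Encoding.} We use many long blocks, each with fresh messages and fresh random codebooks.

The message $W_2$ selects a codeword $T_2$. Its symbols are drawn as $G^*$, with $G\sim\mathcal N(0,(q-1)FI)$, and all codewords share one dither sequence. The entropy per symbol is $H(T_2)=h(G^*)-\log|\Lambda|$. By the entropy power inequality and the variance bound,
\[ \tfrac p2\log q\le H(T_2)\le\tfrac p2\log q+p\epsilon. \]
Hence, if $R_2<\frac12\log q$, then with high probability no other message has the same codeword as the true one.

The message $W_1$ selects a codeword $T_1$ whose symbols are uniform on the cell of $\Lambda'$. Let $\chi=z/(z+\se)$ and $\mu=\se/(\sw+F)$. With a dither $\xi'$, put
\[ \tilde X=[T_1-\chi\mu T_2+\xi']\bmod\Lambda'. \]
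The symbols of $\tilde X$ are i.i.d.\ uniform on the cell, and are independent of both codewords and of the other dithers. The input is $X=U+\tilde X$, where the cloud center $U$ is specified next.

\emph{Feedback and forwarding.} After recovering $U$, receiver~2 forms $\hat Y=(\tilde X+Z_2)^*$ with a new dither. By~\eqref{eq:lat},
\[ H(\hat Y|\tilde X)\le\tfrac p2\log(1+\sw/F)+p\epsilon<pC. \]
Slepian--Wolf binning and a channel code for the link therefore deliver $\hat Y$ to the sender during the next block. In the block after that, the cloud center is $U(L)$, where
\[ L=\hat Y+T_2. \]
The codebook $U(\cdot)$ assigns an independent i.i.d.\ $\mathcal N(0,P-z)$ word to each of the countably many possible sequences $L$. The first two blocks use known cloud centers, and the last two carry dummy messages.

\emph{Decoding.} Gaussian noise is the worst noise of a given power for a Gaussian input. So, per symbol,
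\[ I(U;Y_k)\ge\frac p2\log\frac{P+\sigma_k^2}{z+\sigma_k^2}. \]
Receiver~2 knows $\hat Y$, and thus has one candidate $L$ for each value of $W_2$. By the packing lemma~\cite{GK11} and the first condition in~\eqref{eq:inner}, it recovers $U(L)$ and $W_2$.

Receiver~1 has already removed the cloud center from the earlier block, and knows $O=\tilde X+Z_1$ there. The linear estimate of $\hat Y$ from $O$ has mean square error $bF$ per dimension. The codeword $T_2$ is independent of $(\hat Y,O)$ and has power $qF$. Applying~\eqref{eq:lat} to $L$ and to $\hat Y$ gives
\begin{align*}
H(L|O)&\le\tfrac p2\log(q+b)+p\epsilon,\\
H(L|O)&\le H(\hat Y|O)+H(T_2)\le\tfrac p2\log(qb)+2p\epsilon.
\end{align*}
As in~\cite{Tuncel06}, receiver~1 lists the sequences that are typical with $O$ and the dithers, and tests their cloud centers against its current output. For small $\epsilon$ and $F$ near $\sfb$, the second condition in~\eqref{eq:inner} gives $H(L|O)<I(U;Y_1)$. So it recovers $L$ and $U(L)$. It then forms
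\[ (1-\mu)O+\mu L=\tilde X+\mu T_2+Z_*, \]
where $Z_*$ has power $\se$ and is independent of $(\tilde X,T_1,T_2)$. Multiplying by $\chi$, subtracting $\xi'$ and reducing modulo $\Lambda'$ leaves
\[ [T_1+(\chi-1)\tilde X+\chi Z_*]\bmod\Lambda'. \]
This is a memoryless additive channel whose noise, before reduction, has power $z\se/(z+\se)$. It supports every rate $R_1<\frac12\log(1+z/\se)-\epsilon$.

A union bound over the first error in the finitely many blocks shows that the ensemble error probability vanishes. The rate lost in the last two blocks vanishes as the number of blocks grows. The ensemble power is $P$, even after errors. Since all rate inequalities are strict, we may lower the power of $U$ slightly. Markov's inequality then yields fixed codebooks and dithers that meet both the power and the error requirements.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

In the regimes of Theorems~\ref{thm:main} and~\ref{thm:sum}, a coded feedback link of capacity $C$ is worth exactly a fraction $1-2^{-2C}$ of receiver~2's SNR, added to the SNR of receiver~1. No other use of the link does better there.

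The boundary remains open where $z$ is not admissible or~\eqref{eq:room} fails. This includes the parts nearest the two axes. For equal variances, or feedback from the stronger receiver, our bounds meet only as $P\to\infty$, and only for fast links. Correlated forward noises and active feedback from both receivers are not covered, since our coupling needs $Z_1^n$ to be independent of everything the sender learns.

\appendix

We first record some properties of the drift. Given $(\cF_\alpha,V_T)$, the path $V$ on $[\alpha,T]$ is a standard Brownian bridge. Hence, for $\alpha\le\theta$,
\[ \E[V_\theta-V_\alpha|\cF_\alpha]=(\theta-\alpha)m_\alpha, \]
and $m$ is a martingale. By~\eqref{eq:cov},
\begin{equation}\label{eq:Vm}
\ip{V_\alpha}{m_\theta}=\gamma\alpha\qquad(\alpha\le\theta<T).
\end{equation}
Put $d(\theta)=\gamma-\nm{m_\theta}^2$. Then $d$ is nonincreasing, and
\[ \nm{m_\theta-m_\alpha}^2=d(\alpha)-d(\theta). \]

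For an interval of length $\Delta=\theta-\alpha>0$, define $\bar d(\alpha,\theta)$ by
\[ \frac2nh(V_\theta|\cF_\alpha)=\log2\pi e\Delta+\Delta\,\bar d(\alpha,\theta). \]
The quantity $\Delta\bar d$ is additive over adjacent intervals. To see this, expand the joint entropy of the two right endpoints in both orders. One order uses the Markov property of $V$ given $(W,M)$, and the other uses the bridge variance $\Delta_1\Delta_2/(\Delta_1+\Delta_2)$.

Since $\nm{V_\theta-V_\alpha-\Delta m_\alpha}^2=\Delta(1+\Delta d(\alpha))$, the Gaussian entropy bound gives $\bar d(\alpha,\theta)\le d(\alpha)$. Also, \eqref{eq:link} and $V_T=TZ$ give $\bar d(0,T)\ge0$. Consequently,
\begin{equation}\label{eq:budget}
\theta\,\bar d(0,\theta)+(T-\theta)\,d(\theta)\ge0\qquad(0<\theta<T).
\end{equation}

The next lemma uses the triangular transport map familiar from Talagrand's inequality~\cite{Talagrand96}. Inequality~\eqref{eq:GV} is the estimate used in~\cite{BWO20}.

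\begin{lemma}\label{lem:window}
Let $0\le\alpha<\theta<T$, $\Delta=\theta-\alpha$, $\bar d=\bar d(\alpha,\theta)$ and $D=V_\theta-V_\alpha-\Delta m_\theta$. There is an $\cF_\theta$-measurable $G\sim\mathcal N(0,\Delta I)$, independent of $\cF_\alpha$, such that $\E[G_i-D_i|\cF_\alpha,V_\theta^{i-1}]=0$ and
\begin{align}
\ip G{V_\theta-V_\alpha}&\ge\Delta+\Delta^2\bar d/2,\label{eq:GV}\\
\nm{G-D}^2&\le\Delta^2\big(\bar d-d(\theta)\big),\label{eq:GD}\\
\ip G{m_\theta}&\ge\Delta\big(\bar d+d(\theta)\big)/2.\label{eq:Gm}
\end{align}
In particular, $d(\theta)\le\bar d(\alpha,\theta)\le d(\alpha)$.
\end{lemma}

\begin{IEEEproof}
The vector $V_\theta$ is a linear combination of $V_\alpha$ and $V_T$ plus independent Gaussian noise of variance $\varsigma^2=\Delta(T-\theta)/(T-\alpha)$. The conditional mean of this noise given $(\cF_\alpha,V_\theta)$ is $\varsigma^2D/\Delta$. So the density $p_i$ of $V_{\theta,i}$ given $(\cF_\alpha,V_\theta^{i-1})$ is smooth and positive, and
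\begin{align*}
\E[D_i|\cF_\alpha,V_\theta^i]&=-\Delta\,(\log p_i)'(V_{\theta,i}),\\
\E[D_i|\cF_\alpha,V_\theta^{i-1}]&=0.
\end{align*}
Let $u_i$ be the increasing map that carries $p_i$ to $\mathcal N(0,\Delta)$, and put $G_i=u_i(V_{\theta,i})$. Then $G_i$ is independent of $(\cF_\alpha,V_\theta^{i-1})$. This gives the law of $G$ and the claim about conditional means. By a change of variables,
\[ \frac1n\sum_i\E\log u_i'(V_{\theta,i})=-\Delta\bar d/2. \]
Integrating by parts, first against the Gaussian density and then against $p_i$, we get
\begin{align*}
\E[G_iV_{\theta,i}]&=\Delta\,\E[1/u_i']\ge\Delta(1-\E\log u_i'),\\
\E[G_iD_i]&=\Delta\,\E[u_i']\ge\Delta(1+\E\log u_i').
\end{align*}
These integrations are valid because $u_i'>0$ and all the variables are square integrable, so the boundary terms vanish along suitable sequences.

The first line gives~\eqref{eq:GV}, and the second gives $\ip GD\ge\Delta-\Delta^2\bar d/2$. By~\eqref{eq:cov} and~\eqref{eq:Vm}, $\nm D^2=\Delta-\Delta^2d(\theta)$, and~\eqref{eq:GD} follows. Finally,
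\[ \ip GD\le\tfrac12(\nm G^2+\nm D^2)=\Delta-\Delta^2d(\theta)/2. \]
Subtracting this from~\eqref{eq:GV} gives~\eqref{eq:Gm}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coupling}]
We combine an early interval $[0,\theta_0]$, with weight $\delta$, and a late interval $[\tau-\Delta,\tau]$, with weight $1-\delta$.

In case~\eqref{eq:I}, take $\delta=1$ and $\theta_0=\tau=\eta$, and omit all terms that belong to the late interval. In case~\eqref{eq:II}, take
\[ k=\lceil102\lambda^2\rceil,\quad\delta=1/k,\quad\Delta=2t,\quad\theta_0=k^2\Delta. \]
Since $k\le103\lambda^2$, condition~\eqref{eq:II} gives $T\ge10k^3t=5k\theta_0$. Divide $[\theta_0,2\theta_0]$ into $k^2$ intervals of length $\Delta$, and let the late interval be one on which $d$ drops least.

Let $(G^{\mathsf e},D^{\mathsf e})$ and $(G^{\mathsf l},D^{\mathsf l})$ be the vectors of Lemma~\ref{lem:window} for the two intervals. Let $N\sim\mathcal N(0,\nu I)$ be independent of everything so far, where
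\[ \nu=t-t^2\Big(\frac{\delta^2}{\theta_0}+\frac{(1-\delta)^2}\Delta\Big). \]
Thus $\nu=v$ in case~\eqref{eq:I}, and $\nu\ge t/2$ in case~\eqref{eq:II}. Define
\begin{align*}
\tilde Z&=\frac{t\delta}{\theta_0}G^{\mathsf e}+\frac{t(1-\delta)}\Delta G^{\mathsf l}+N,\\
V'_t&=\frac{t\delta}{\theta_0}V_{\theta_0}+\frac{t(1-\delta)}\Delta(V_\tau-V_{\tau-\Delta})+N.
\end{align*}
Set $V'_0=0$ and $V'=V$ on $[\tau,T]$, and fill in $[0,t]$ and $[t,\tau]$ with fresh Brownian bridges. Let $\Xi=\tilde Z-V'_t+t\,m_\tau$, that is,
\begin{equation}\label{eq:Xi}
\frac\Xi t=\delta\Big(\frac{G^{\mathsf e}-D^{\mathsf e}}{\theta_0}+m_\tau-m_{\theta_0}\Big)+(1-\delta)\frac{G^{\mathsf l}-D^{\mathsf l}}\Delta.
\end{equation}

The vector $V'_t-(t/\tau)V_\tau$ is a linear function of $N$ and the bridge of $V$ on $[0,\tau]$. It is therefore independent of $(W,M,V_{[\tau,T]})$, and its law is $\mathcal N(0,(t-t^2/\tau)I)$. This proves~(a). Part~(b) holds because $(W,M)$, $G^{\mathsf e}$, $G^{\mathsf l}$ and $N$ are independent. Part~(c) follows from~\eqref{eq:Xi}, Lemma~\ref{lem:window} and the martingale property of $m$.

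Given $(W,M,V)$, the vector $V'_t$ is Gaussian with covariance $\nu I$. In case~\eqref{eq:I}, $V'_\eta$ reveals nothing more. In case~\eqref{eq:II}, it amounts to an observation of $V'_t$ in independent Gaussian noise of variance $(\eta-t)(\tau-t)/(\tau-\eta)\ge t$. So $1/v_0\le1/\nu+1/t\le3/t$. This proves~(d) and the claims about $v_0$.

It remains to compare $\nm\Xi^2$ with $\ip{V'_t}\Xi$. Write $\bar d=\bar d(0,\theta_0)$. By~\eqref{eq:budget} and $\bar d\ge d(\theta_0)$, we have $\bar d\ge0$. The increment $m_\tau-m_{\theta_0}$ is orthogonal to $G^{\mathsf e}-D^{\mathsf e}$. Hence~\eqref{eq:GD} and~\eqref{eq:Xi} give
\begin{equation}\label{eq:cost}
\frac{\nm\Xi}t\le\delta\sqrt{\bar d-d(\tau)}+(1-\delta)\sqrt{d(\tau-\Delta)-d(\tau)}.
\end{equation}
By~\eqref{eq:cov} and~\eqref{eq:Vm}, $\ip{V'_t}\Xi=\ip{V'_t}{\tilde Z}-t$. Also, $\ip{V_{\theta_0}}{G^{\mathsf l}}=0$ and $\ip{V_\tau-V_{\tau-\Delta}}{G^{\mathsf e}}=\Delta\ip{m_{\theta_0}}{G^{\mathsf e}}$. So~\eqref{eq:GV} and~\eqref{eq:Gm} yield
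\begin{align}
\frac2{t^2}\ip{V'_t}\Xi&\ge\delta^2\bar d+(1-\delta)^2d(\tau)\notag\\
&\qquad+\delta(1-\delta)\big(\bar d+d(\theta_0)\big)\notag\\
&\ge\delta\bar d+(1-\delta)d(\tau).\label{eq:gain}
\end{align}

In case~\eqref{eq:I}, $\tau/T=1/(2T+1)\le1/3$, so~\eqref{eq:budget} gives $d(\tau)\ge-\bar d/2$. Then $\nm\Xi^2\le\frac32t^2\bar d$ and $\ip{V'_t}\Xi\ge\frac12t^2\bar d$, as required.

In case~\eqref{eq:II}, $\bar d(\theta_0,2\theta_0)\le d(\theta_0)\le\bar d$, and hence $\bar d(0,2\theta_0)\le\bar d$. By~\eqref{eq:budget} at $2\theta_0$,
\[ d(\tau)\ge d(2\theta_0)\ge-\frac{2\bar d}{5k-2}\ge-\frac{\bar d}{2k}. \]
So $\bar d-d(2\theta_0)\le\frac{17}{16}\bar d$, and $d$ drops by at most $\frac{17}{16}\bar d/k^2$ on the late interval. Now~\eqref{eq:cost} and~\eqref{eq:gain} give
\[ \nm\Xi^2\le\frac{17\,t^2\bar d}{4k^2},\qquad\ip{V'_t}\Xi\ge\frac{t^2\bar d}{4k}. \]
Since $k/17\ge6\lambda^2$, part~(e) follows.
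\end{IEEEproof}

\end{document}
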